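# Chance Agreement of Graph Clusterings: Random connected partitions vs. Densest subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph-aware adjusted Rand index is corrected for chance by reference to a random connected partition with a prescribed number of internal edges. We show that on graphs of large average degree $d$, under mild conditions on the degrees, a uniformly random partition of this kind is essentially a densest subgraph. As a result, deleting a vanishing fraction of the edges of any such graph can make two independent random partitions agree almost perfectly. We also compute the baseline of the index on planted partition graphs. With two communities, it leaves zero at a sharp threshold of order $1/\log d$.

## 1 Introduction

A similarity score between two clusterings is only informative next to the score that chance would produce. Poulin and Théberge [12] compare clusterings of a graph through their internal edges, and they correct for chance with a random connected partition whose number of internal edges is fixed. Their correction uses an approximate expectation. They report that it is accurate in the absence of communities and too small in their presence, and they leave a better estimate as an open problem.

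In this paper, we ask what a partition drawn from their random model looks like. For the uniform distribution, the answer is that it packs its internal edges into as few vertices as possible, and so solves a densest subgraph problem. This gives the baseline on standard benchmarks and shows that communities alone do not explain the bias. The baseline can tend to 1 on graphs with no communities, and no estimate that is stable under small changes to the graph can be accurate in general. For two planted communities, we locate the exact point at which the bias appears.

Section 2 fixes the notation, and Section 3 reviews random models and earlier work. Section 4 describes the typical random partition and proves that the baseline is unstable. Section 5 treats benchmark graphs and gives another random model under which the existing correction is asymptotically right.

## 2 Notation

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, $M$ edges, degrees $d_v$, maximum degree $\Delta$ and average degree $d=2M/n$. Put $L=\log d$ and $\varepsilon_d=(\log L)/L$. For $S\subseteq V$, the induced subgraph $G_S$ has edge set $E(S)$, and $e(S)=|E(S)|$. The size of a smallest subgraph with at least $m$ edges is
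$$s(m)=\min\{|S| : e(S)\ge m\}.$$

An edge is *internal* to a partition $\mathbf A$ of $V$ if its ends lie in the same part, and $b_{\mathbf A}$ is the set of internal edges. A partition is *connected* if each part induces a connected subgraph. Splitting the parts of $\mathbf A$ into their components does not change $b_{\mathbf A}$. We write $\Pi_m$ for the set of connected partitions with exactly $m$ internal edges, and $\alpha=m/M$.

**Definition 1.** $G$ is *$K$-tame* if $\sum_v d_v^2\le Knd^2$ and at most $Kn/L$ vertices have degree below $d/(KL)$.

Regular graphs are tame, as are graphs whose degrees lie within a constant factor of each other. Throughout, we consider sequences of $K$-tame graphs with $K$ fixed, $d\to\infty$, and $\alpha$ bounded away from 0 and 1. Implicit constants depend only on these bounds and on fixed model parameters. "Whp" means with probability tending to 1.

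By Cauchy–Schwarz, every $X\subseteq V$ satisfies
$$\sum_{v\in X}d_v\le d\sqrt{Kn|X|}. \tag{1}$$
Hence $\Delta\le d\sqrt{Kn}=o(M)$ and $s(m)\ge\alpha^2n/K$, and any $o(n)$ vertices meet $o(M)$ edges.

We use two standard concentration bounds. First, suppose a random graph on $V$ has independent edges, $O(nd)$ of them in expectation. By Bernstein's inequality and a union bound, whp
$$e(S)=\mathbb E\,e(S)+O(n\sqrt d)\quad\text{for all }S\subseteq V. \tag{2}$$
Second, let $G$ be $K$-tame, let $b\subseteq E$, and let $X$ contain each vertex independently with probability $\sigma$. By the bounded differences inequality [10],
$$\mathbb P\Big(\big|\,|b\cap E(X)|-\sigma^2|b|\,\big|\ge\epsilon M\Big)\le 2e^{-\epsilon^2n/(2K)}. \tag{3}$$

## 3 Random models for clustering comparison

The adjusted Rand index of set partitions is based on the permutation model [7]. Other models can change the conclusions of a comparison [5], and some destroy the intended properties of the adjustment [9].

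For graph partitions, let $|b_{\mathbf A}|=\beta M$ and $|b_{\mathbf B}|=\alpha M$. The graph-aware index of [12] is
$$ARI(\mathbf A,\mathbf B;G)=\frac{|b_{\mathbf A}\cap b_{\mathbf B}|/M-\alpha\beta}{(\alpha+\beta)/2-\alpha\beta}=1-\frac{|b_{\mathbf A}\triangle b_{\mathbf B}|/M}{\alpha+\beta-2\alpha\beta}. \tag{4}$$
Under our assumption on $\alpha$, the denominators are bounded away from 0. The term $\alpha\beta$ stands in for the expected overlap in the *fix-intra-edges model*, in which partitions are random subject to their number of internal edges. The distribution is not specified further in [12], and we take the uniform one.

**Definition 2.** A *random partition* is a uniform element $\mathbf B$ of $\Pi_m$, and $\mathbf B'$ denotes an independent copy. The *baseline* against a partition $\mathbf A$ is $\mathbb E\,ARI(\mathbf A,\mathbf B;G)$, with $G$ fixed.

On edge-transitive graphs, such as $K_n$, the baseline is exactly 0 by symmetry. The experiments in [12] use two other generators, which we do not analyse.

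Later work extends graph-aware comparison to metrics [2] and to overlapping clusters [4]. Connected partitions have been counted through graph polynomials [13], and several problems of sampling them are intractable [11].

The closest result we know is that of Gösgens, Lüchtrath, Magnanini, Noy and de Panafieu [6]. They weight the partitions of $K_n$ exponentially by their number of internal edges, and find a jump from small parts to a single part. We fix the number of internal edges inside that jump and allow an arbitrary tame graph. The question then becomes where in the graph the internal edges lie.

Two devices in our proofs are borrowed. Letting each vertex choose a random neighbour comes from Alon's count of spanning trees [1]. Describing components by a random sample of edges and a few additional edges is in the spirit of Karger, Klein and Tarjan [8].

## 4 Random connected partitions

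### 4.1 Counting partitions with a fixed number of internal edges

A vertex with few internal edges has about $d$ ways to choose its part, while a vertex with many has almost no choice. The count should therefore favour partitions in which few vertices carry the internal edges. To prove this, we first need some continuity of $s(m)$.

**Lemma 1.**

(i) For $S\subseteq V$ and $0<\gamma<1$, there is $S^+\supseteq S$ with $|S^+|\le|S|+\gamma n+2$ and $e(S^+)\ge e(S)+\gamma^2(M-e(S))$.

(ii) If $|S|\le s(m)+\delta n$ with $1/n\le\delta\le1$, then $e(S)\le m+O(\delta M)$.

*Proof.* (i) Let $r=n-|S|$, and add to $S$ a uniformly random set of $\min\{r,\lceil\gamma r\rceil+1\}$ other vertices. Each edge outside $E(S)$ is acquired with probability at least $\gamma^2$.

(ii) We may assume $|S|\ge s=s(m)$. Every $(s-1)$-subset of $S$ spans fewer than $m$ edges. Averaging over these subsets gives $e(S)\le m\,(|S|/(s-2))^2$, and $s=\Theta(n)$. ∎

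The next lemma lets us reach exactly $m$ internal edges.

**Lemma 2.** There is a set $R$ of $O(n^{3/4})$ vertices, meeting $O(dn^{3/4})$ edges, with the following property. Let $C,U\subseteq V\setminus R$ be disjoint, with $e(C)\ge m$, and fix an ordering of $C$. Then every connected partition $\mathbf D$ of $G_U$ with $|b_{\mathbf D}|\le m$ can be completed, by adding parts, to a member of $\Pi_m$. The internal edges of the completion include $E(C')$ for an initial segment $C'$ of $C$ with $e(C')\ge m-|b_{\mathbf D}|-\Delta$.

*Proof.* Let $V_0=\{v:d_v\le 8Kd\}$. It contains at least $7n/8$ vertices. At most $\sum_v d_v^2/(8Kd)\le M/4$ edges meet its complement. Put $w=\lceil 2K^{1/4}n^{3/4}\rceil+1$. By averaging, some $W\subseteq V_0$ of size $w$ satisfies
$$e(W)\ge \frac M2\cdot\frac{w(w-1)}{n^2}\ge d\sqrt{Kn}\ge\Delta.$$
Any $3w$ vertices of $V_0$ meet only $o(M)$ edges, so we can greedily choose a matching of $w$ edges in $V_0\setminus W$. Let $R$ consist of $W$ and the vertices of this matching.

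Every integer $t\in[0,\Delta]$ is the number of internal edges of some partition of $R$. Indeed, order $W$ and take as one part the longest initial segment $W'$ with $e(W')\le t$. Then take $t-e(W')<w$ matching edges as further parts, and leave the other vertices as singletons.

Now let $C'$ be the longest initial segment of $C$ with $e(C')\le m-|b_{\mathbf D}|$. The shortfall is at most $\Delta$, so a partition of $R$ supplies it. Combine this partition with $\mathbf D$, $C'$ and singletons, and split all parts into components. ∎

**Lemma 3.** $\log|\Pi_m|\ge (n-s(m))L-O(n\log L)$.

*Proof.* All but $O(n/L)$ vertices have at least $d/(2KL)$ neighbours outside $R$. This follows from tameness and the bound on the number of edges meeting $R$.

Put each vertex of $V\setminus R$ in $Z$ independently with probability $L^{-2}$, and let $r=d/(4KL^3)$. By Chebyshev's inequality, each of the vertices just mentioned has fewer than $r$ neighbours in $Z$ with probability at most $2/r$. By Markov's inequality, we can therefore fix $Z$ so that:

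- $|Z|=O(n/L^2)$;
- $O(M/L^2)$ edges meet $Z\cup R$;
- all but $O(n/L)$ vertices have at least $r$ neighbours in $Z$.

Apply Lemma 1(i) to a set attaining $s(m)$, with $\gamma$ a large constant times $1/L$. We obtain $S^+$ of size $s(m)+O(n/L)$ such that $C=S^+\setminus(Z\cup R)$ still has $e(C)\ge m$. Let $X$ be the set of vertices outside $S^+\cup Z\cup R$ with at least $r$ neighbours in $Z$. Then $|X|\ge n-s(m)-O(n/L)$.

Let each vertex of $X$ join one of its neighbours in $Z$. This gives at least $r^{|X|}$ distinct connected partitions of $X\cup Z$, each with one vertex of $Z$ per part. For uniformly random choices, an edge of $E(X)$ is internal with probability at most $1/r$. The expected number of internal edges is thus at most $n+M/r\le m/2$.

So at least half of these partitions have at most $m$ internal edges, and Lemma 2 completes them to distinct members of $\Pi_m$. Finally, $\log r=L-O(\log L)$. ∎

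For a partition $\mathbf B$, call a vertex *heavy* if it meets at least $d/L^2$ internal edges. Let $S(\mathbf B)$ be the set of heavy vertices.

**Lemma 4.** For $0\le t\le n$, at most $\exp\big((n-t)L+O(n\log L)\big)$ connected partitions have $|S(\mathbf B)|\ge t$.

*Proof.* Form $E_0$ by keeping each edge independently with probability $\rho=L^3/d$. Fix a partition $\mathbf B$ as in the statement, and let $Y_v$ be the degree of $v$ in the graph $(V,b_{\mathbf B}\cap E_0)$. This graph has at most $\sum_v 1/(1+Y_v)$ components.

If $Y\sim\mathrm{Bin}(i,\rho)$, then $\mathbb E[1/(1+Y)]\le 1/((i+1)\rho)$. This is at most $1/L$ for a heavy vertex. By Markov's inequality, with probability at least $1/2$ we have $|E_0|\le 2nL^3$ and there are at most $j=n-t+4n/L$ components. Hence a single set $E_0$ of this size works for at least half of the partitions.

Each of these partitions is the set of components of a forest with at most $n$ edges from $E_0$ and at most $j$ other edges. The number of such forests is at most
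$$(2eL^3)^n\,(eM/j)^j\le(2eL^3)^n\,d^{\,j}e^{n/2}.\qquad∎$$

**Theorem 1.** Let $G$ be tame. Then

(i) $\log|\Pi_m|=(n-s(m))\log d+O(n\log\log d)$.

(ii) With probability at least $1-e^{-n}$, the heavy set $S=S(\mathbf B)$ of a random partition satisfies
$$|S|=s(m)+O(\varepsilon_d n)\qquad\text{and}\qquad|b_{\mathbf B}\,\triangle\,E(S)|=O(\varepsilon_d M).$$

*Proof.* For every member of $\Pi_m$, at most $nd/L^2=2M/L^2$ internal edges have an end outside $S$. So $e(S)\ge m-2M/L^2$, and Lemma 1(i) gives $|S|\ge s(m)-O(n/L)$. Lemmas 3 and 4 now give (i).

For a large enough constant $c_1$, the same two lemmas show that $|S|\ge s(m)+c_1\varepsilon_d n$ has probability at most $e^{-n}$. Outside this event, Lemma 1(ii) gives $e(S)\le m+O(\varepsilon_d M)$. To finish, note that
$$|b_{\mathbf B}\triangle E(S)|=e(S)-m+2\,|b_{\mathbf B}\setminus E(S)|.\qquad∎$$

The internal edges of a random partition thus form, up to a vanishing fraction, an induced subgraph with $m$ edges and nearly the fewest possible vertices. If this subgraph is essentially unique, then the random partition is essentially deterministic, as far as (4) can tell.

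### 4.2 Instability of the baseline

Every tame graph is close to one in which the subgraph is essentially unique.

**Theorem 2.** Let $G$ be tame, and let $\delta\to0$ with $\delta/\varepsilon_d\to\infty$. One can delete at most $2\delta M$ edges from $G$ so that the resulting graph $G'$ has a connected partition $\mathbf A$ with the following property. For independent uniform $\mathbf B,\mathbf B'\in\Pi_m(G')$,
$$ARI(\mathbf A,\mathbf B;G')\to1\qquad\text{and}\qquad ARI(\mathbf B,\mathbf B';G')\to1,$$
both in probability and in expectation.

*Proof.* Let $S_*$ attain $s(m)$ in $G$. Delete each edge outside $E(S_*)$ independently with probability $\delta$, and write $e'$ for edge counts in $G'$. By (2), whp
$$e(S)-e'(S)=\delta\,|E(S)\setminus E(S_*)|+O(M/\sqrt d)\quad\text{for all }S. \tag{5}$$
In particular, at most $2\delta M$ edges are deleted. A vertex of degree at least $d/(KL)$ loses half of its edges with probability $O(L/d)$, so whp $G'$ is $4K$-tame. Fix such a $G'$. It has the same value of $s(m)$ as $G$.

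Apply Theorem 1 to $G'$. With probability at least $1-e^{-n}$, the set $S=S(\mathbf B)$ satisfies $|S|\le s(m)+O(\varepsilon_dn)$ and $e'(S)\ge m-O(\varepsilon_dM)$. Lemma 1(ii), applied in $G$, gives $e(S)\le m+O(\varepsilon_dM)$. Hence (5) yields
$$|E(S)\setminus E(S_*)|=O(\varepsilon_dM/\delta)=o(M).$$
It follows that $|b_{\mathbf B}\setminus E(S_*)|=o(M)$. Also $|b_{\mathbf B}|=m$, and $e(S_*)=m+o(M)$ by Lemma 1(ii). So $|b_{\mathbf B}\triangle E(S_*)|=o(M)$.

Let $\mathbf A$ consist of the components of $G_{S_*}$ together with singletons, and apply (4). ∎

On $K_n$ the baseline is 0 against every partition, yet deleting $o(M)$ edges raises it to $1-o(1)$ against $\mathbf A$. So an estimate of the baseline cannot be asymptotically correct on all tame graphs if it changes by $o(1)$ whenever $o(M)$ edges are deleted. This rules out continuous formulas in quantities such as the modularity or the mixing parameter.

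## 5 Benchmark graphs

In this section $G$ is random, with independent edges and all expected degrees of order $d$. Here $d\to\infty$ is a parameter of the model, and the average degree is $(1+o(1))d$ whp. We assume $m/M\to\alpha\in(0,1)$, with $\alpha$ now denoting the limit.

The expectation of $\sum_v(d_v-\mathbb Ed_v)^2$ is $O(nd)$, so whp
$$\sum_v(d_v-\mathbb Ed_v)^2\le nd^{3/2}. \tag{6}$$
Thus $G$ is whp tame. We fix $G$ satisfying (2) and (6).

### 5.1 Graphs without communities

Let $\varphi:[0,1]\to(0,\infty)$ be continuous and strictly decreasing, with integral 1. In the Chung–Lu model [3], vertices $v$ and $w$ are adjacent with probability $(d/n)\varphi(v/n)\varphi(w/n)$, assumed to be at most 1. This is the usual reference for a graph with no communities.

**Corollary 1.** In this model, $ARI(\mathbf B,\mathbf B';G)\to1$ in probability.

*Proof.* Put $\omega(S)=n^{-1}\sum_{v\in S}\varphi(v/n)$. By (2), $e(S)/M=\omega(S)^2+o(1)$ for all $S$. Define $t$ by $\int_0^t\varphi=\sqrt\alpha$, and let $T=\{1,\dots,\lfloor tn\rfloor\}$. Then $s(m)=tn+o(n)$. Whp the set $S$ of Theorem 1 satisfies
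$$\frac1n\sum_{v\in S\triangle T}|\varphi(v/n)-\varphi(t)|=\omega(T)-\omega(S)+\varphi(t)\frac{|S|-|T|}{n}=o(1).$$
Since $\varphi$ is strictly decreasing, $|S\triangle T|=o(n)$. By (1), $|b_{\mathbf B}\triangle E(T)|=o(M)$, and the same holds for $\mathbf B'$. ∎

The function $\varphi$ may be arbitrarily close to a constant, so a slight spread in the degrees is enough to produce the largest possible bias.

### 5.2 Graphs with communities

Let $\mathbf A$ have $k=k(n)\ge2$ equal blocks, and fix a mixing parameter $\mu\in(0,1)$. Pairs inside a block are adjacent with probability $(1-\mu)d/(n/k-1)\le1$. Other pairs are adjacent with probability $\mu d/(n-n/k)$. Assume that $\theta=1-\mu k/(k-1)$ is bounded below by a positive constant. Define
$$g_k(t)=\frac{\lfloor kt\rfloor+(kt-\lfloor kt\rfloor)^2}{k}.$$

**Corollary 2.** Let $t\in(0,1)$ solve $\theta g_k(t)+(1-\theta)t^2=\alpha$. Then whp
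$$ARI(\mathbf A,\mathbf B;G)=\frac{(1-\mu)(1-\theta)\,\big(g_k(t)-t^2\big)}{(\alpha+1-\mu)/2-\alpha(1-\mu)}+o(1).$$

*Proof.* Suppose $S$ contains a fraction $x_i$ of block $i$. Let $\bar x$ and $Q$ be the means of the $x_i$ and of the $x_i^2$. The block size tends to infinity, so (2), applied to all edges and to the edges inside blocks, gives
$$e(S)/M=\theta Q+(1-\theta)\bar x^2+o(1),\qquad|b_{\mathbf A}\cap E(S)|/M=(1-\mu)Q+o(1).$$
By convexity, the maximum of $Q$ for a given $\bar x$ is $g_k(\bar x)$, attained by filling the blocks one at a time. The function $g_k$ is increasing and 2-Lipschitz, and $1-\theta\ge\mu$. Hence $s(m)=tn+o(n)$, uniformly in $k$.

The set $S$ of Theorem 1 therefore has $\bar x=t+o(1)$. It also has $e(S)/M=\alpha+o(1)$, which forces $Q=g_k(t)+o(1)$. Now substitute in (4), using $\beta\to1-\mu$ and $g_k(t)-\alpha=(1-\theta)(g_k(t)-t^2)$. ∎

Since $g_k(t)>t^2$, the baseline is positive, which agrees with the sign observed in [12]. Suppose $k\to\infty$ and $\mathbf B$ has as many internal edges as $\mathbf A$. Then the limit is $t(1-t)$, where $\mu t^2=(1-\mu)(1-t)$. At $\mu=1/2$, chance scores $\sqrt5-2\approx0.236$.

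### 5.3 The threshold for a zero baseline

We now ask how weak the communities must be for the bias to disappear. Let $\mathbf A=\{A_1,A_2\}$ be a bisection. Pairs are adjacent with probability $(1+\theta)d/n$ inside a block and $q=(1-\theta)d/n$ across, where $\theta\ge0$.

The answer lies at the scale $\theta\asymp1/\log d$, which is hidden in the error term of Theorem 1. We need a count with error $e^{o(n)}$, and it rests on the following lemma, proved in Appendix A. The *codegree* of two vertices is their number of common neighbours.

**Lemma 5.** Let $H$ have $N\le n$ vertices, maximum degree at most $2d$, and codegrees $O(d/L^3)$. Suppose all but $O(n/L^2)$ of its vertices have degree at least $d_0$, where $d_0=\Theta(d)$. Then $H$ has at least $d_0^{\,N}e^{-o(n)}$ connected partitions with at most $2n$ internal edges.

**Theorem 3.** Suppose $d\to\infty$, $d\le n/\log^3n$ and $\theta\log d\to c<\infty$. Put $\sigma=\sqrt\alpha$.

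(i) If $c\le1/(1-\sigma)$, then $ARI(\mathbf A',\mathbf B;G)\to0$ in probability for every partition $\mathbf A'$ that is independent of $\mathbf B$ given $G$. This includes $\mathbf A$ and $\mathbf B'$.

(ii) If $c>1/(1-\sigma)$, then $ARI(\mathbf A,\mathbf B;G)\to2y_*^2>0$ in probability. Here $y_*$ is the unique solution in $(0,\min\{\sigma,1-\sigma\})$ of
$$\operatorname{artanh}\frac y\sigma+\operatorname{artanh}\frac y{1-\sigma}=\frac{cy}\sigma.$$

*Proof.* For $S\subseteq V$, put $x(S)=|S|/n$ and $y(S)=(|S\cap A_1|-|S\cap A_2|)/n$. By (2), for all $S$,
$$\frac{e(S)}M=x^2+\theta y^2+O(d^{-1/2}),\qquad\frac{|b_{\mathbf A}\cap E(S)|}M=\frac{x^2+y^2}2+o(1). \tag{7}$$
By Appendix B, we may also assume that all codegrees are $O(d/L^3)$.

Let $h(x)=-x\log x-(1-x)\log(1-x)$. For $|y|\le\min\{\sigma,1-\sigma\}$, define the Curie–Weiss type free energy
$$F(y)=\frac{cy^2}{2\sigma}+\frac{h(\sigma+y)+h(\sigma-y)}2.$$
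It is even, and
$$F'(y)=\frac{cy}\sigma-\operatorname{artanh}\frac y\sigma-\operatorname{artanh}\frac y{1-\sigma}.$$
For $y>0$, the ratio $F'(y)/y$ decreases strictly from $\big(c-\frac1{1-\sigma}\big)/\sigma$ to $-\infty$. So the maximizers of $F$ are $\pm y_*$, where we set $y_*=0$ in case (i).

Put $\xi(y)=\sqrt{m/M-\theta y^2}$ and $\Lambda=(1-\xi(0))L+(1-\sigma)\log(1-\sigma)$. Uniformly for $|y|\le1$,
$$(1-\xi(y))L=(1-\xi(0))L+\frac{cy^2}{2\sigma}+o(1). \tag{8}$$

*Step 1: a lower bound on $|\Pi_m|$.* Take $R$ from Lemma 2. Consider the sets $C\subseteq V\setminus R$ with
$$x(C)=\xi(y_*)+L^{-3/2}+O(1/n),\qquad y(C)=y_*+O(1/n).$$
There are $\exp\big(\frac n2[h(\sigma+y_*)+h(\sigma-y_*)]-o(n)\big)$ of them. By (7), each satisfies $m\le e(C)\le m+o(M)$.

Given $C$, let $U$ be the set of vertices outside $C\cup R$ with degree at most $2d$. By (6), $|U|=(1-\xi(y_*))n-o(n/L)$. Put $d_0=q|U|-d/L$, so that $d_0=(1-\sigma+o(1))d$.

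Let $X$ be the set of vertices of degree below $d_0$ in $G_U$. The sum of their degrees in $G_U$ is $e(X)+e(U)-e(U\setminus X)$. By (2), this is at least $q|X|(|U|-1)-O(n\sqrt d)$. Hence $|X|=O(nL/\sqrt d)$, and Lemma 5 applies to $G_U$.

By (8), Lemma 5 gives at least $\exp\big(n[\Lambda+cy_*^2/(2\sigma)-o(1)]\big)$ partitions of $U$. Lemma 2 completes them to distinct members of $\Pi_m$, whose internal edge sets differ from $E(C)$ in $o(M)$ edges.

If $C_1$ and $C_2$ produce the same member, then $e(C_1\cap C_2)\ge m-o(M)$. By (7), this implies $|C_1\triangle C_2|=o(n)$. Each member therefore arises from only $e^{o(n)}$ sets $C$, and
$$\log|\Pi_m|\ge n\,[\Lambda+F(y_*)-o(1)]. \tag{9}$$

*Step 2: an upper bound for a given largest part.* For a member of $\Pi_m$, let $C$ be a largest part. Let $Z$ be the union of the other parts of size at least $n/L^2$, and let $U=V\setminus(C\cup Z)$. Write $x=x(C)$, $y=y(C)$, $z=|Z|/n$ and $u=|U|/n$.

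The parts in $U$ can be grouped into $O(L^2)$ sets of size at most $2n/L^2$. By (7), they contain $O(M/L^2)$ internal edges. There are at most $L^2$ parts in $Z$, each of size at most $xn$. So (7) gives, for large $n$,
$$\frac mM\le x^2+\theta y^2+(1+\theta)xz+O(L^{-2})\le(x+0.6z)^2+\theta y^2+O(L^{-2}).$$
Thus the excess $g=x+z-\xi(y)$ satisfies $g\ge0.4z-O(L^{-2})$.

Given $C$ and $Z$, there are at most $L^{2zn}$ ways to partition $Z$. A connected partition of $G_U$ is determined by a rooted spanning forest, in which each vertex names a parent or none. By the AM–GM inequality and (7), the number of these is at most
$$\big(1+2e(U)/|U|\big)^{|U|}\le\exp\big(n[uL+u\log u+o(1)]\big).$$
The error is uniform in $u$, because $u\log(1+\epsilon/u^2)\le2\sqrt\epsilon$ for $\epsilon>0$.

We have $u=1-\xi(y)-g$, and the bound on $g$ gives $-gL+2z\log L\le-gL/2+o(1)$. By (8), the number of members of $\Pi_m$ with the given $C$ and $Z$ is at most
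$$\exp\Big(n\Big[(1-\xi(0))L+\frac{cy^2}{2\sigma}+u\log u-\frac{gL}2+o(1)\Big]\Big).$$

There are at most $3^n$ pairs $(C,Z)$. Comparing with (9), the event $g\ge L^{-1/2}$ has probability $o(1)$. Call a partition *typical* if $g<L^{-1/2}$. A typical partition has $z=o(1)$, $x=\sigma+o(1)$ and $u=1-\sigma+o(1)$, and there are only $e^{o(n)}$ choices of $Z$. Since $g\ge-O(L^{-2})$, for each $C$ we obtain
$$\mathbb P(\mathbf B\text{ is typical with largest part }C)\le\exp\Big(n\Big[\frac{c\,y(C)^2}{2\sigma}-F(y_*)+o(1)\Big]\Big). \tag{10}$$
By (7), a typical partition also has $|b_{\mathbf B}\triangle E(C)|=o(M)$.

*Step 3: the value of the index.* There are $O(n^2)$ possible values of $(x,y)$, and each is taken by at most $\exp\big(\frac n2[h(x+y)+h(x-y)]\big)$ sets. Summing (10) shows that $|y(C)|\to y_*$ in probability. By (7),
$$|b_{\mathbf A}\cap b_{\mathbf B}|/M\to(\alpha+y_*^2)/2\qquad\text{and}\qquad\beta\to1/2.$$
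The first denominator in (4) tends to $1/4$, so the index tends to $2y_*^2$. This proves (ii).

In case (i), whp $y(C)=o(1)$. By (10), each such $C$ has probability at most $e^{-nh(\sigma)+o(n)}$. This is at most $e^{o(n)}$ times the probability that the random set $X$ of (3) equals $C$. Condition on $\mathbf A'$ and apply (3) with $b=b_{\mathbf A'}$. We get $|b_{\mathbf A'}\cap E(C)|=\alpha|b_{\mathbf A'}|+o(M)$ whp, which proves (i). ∎

The case $c=0$ confirms, in this range of degrees, the assertion of [12] that the correction is accurate on Erdős–Rényi graphs. That accuracy is lost once $\theta$ exceeds $1/((1-\sqrt\alpha)\log d)$ by a constant factor, even though the modularity of $\mathbf A$ still tends to 0.

### 5.4 Impact on the adjustment

These results concern the uniform distribution. Formula (4) is asymptotically justified by another distribution on the same set $\Pi_m$.

**Proposition 1.** Let $G$ be tame. Apply Lemma 2 with $U=\emptyset$ and $C=V\setminus R$ in uniformly random order, and call the result $\widetilde{\mathbf B}\in\Pi_m$. Then $ARI(\mathbf A,\widetilde{\mathbf B};G)\to0$ in probability for every $\mathbf A$ chosen before the order is drawn.

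*Proof.* Generate the order from independent uniform labels in $[0,1]$. For small $\epsilon>0$, let $X_\pm$ be the set of vertices with label at most $\sqrt\alpha\pm\epsilon$. We have $m-\Delta\le e(C')\le m$, and $R$ meets $o(M)$ edges. So (3) with $b=E$ gives $X_-\setminus R\subseteq C'\subseteq X_+$ whp.

Then (3) with $b=b_{\mathbf A}$ gives $|b_{\mathbf A}\cap E(C')|=\alpha|b_{\mathbf A}|+O(\epsilon M)$ whp. At most $\Delta=o(M)$ internal edges lie outside $E(C')$. Let $\epsilon\to0$. ∎

## 6 Conclusion

A uniform connected partition with a fixed number of internal edges is far from neutral: on a tame graph of large degree, it selects a densest subgraph. Its baseline reacts to degree heterogeneity, to communities of contrast of order $1/\log d$, and to the deletion of a vanishing fraction of the edges. Proposition 1 shows that the existing correction can be kept if the random model is changed.

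Our results are asymptotic in $d$ and give no numerical estimates at small degrees. Graphs of bounded degree, and the threshold for $d>n/\log^3n$, remain open.

## A Proof of Lemma 5

Let $\rho=L^{-5/4}$, and let $\kappa=O(d/L^3)$ bound the codegrees. Degrees in this appendix are taken in $H$.

Define a random partial map $f$. Vertices of degree below $d_0$ are *roots*, where $f$ is undefined. Every other vertex $v$, independently, is a root with probability $\rho$, and otherwise chooses a uniform neighbour $f(v)$. The edges $\{v,f(v)\}$ define a graph whose components form a connected partition $\mathbf D_f$. Each component contains exactly one root or exactly one cycle of $f$, possibly of length 2.

The expected number of roots is $O(\rho n)$. A given vertex lies on a cycle of $f$ of length $\ell$ with probability at most $(1-\rho)^\ell/d_0$. So the expected number of vertices on cycles is at most $n/(\rho d_0)$.

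Call an internal edge of $\mathbf D_f$ a *chord* if it is not of the form $\{v,f(v)\}$. The orbits of the two ends of a chord meet. Following them to a first meeting point $w$ gives, together with the chord, a cycle $w,v_1,\dots,v_{\ell-1}$ of $H$ with $\ell\ge3$. Each $v_i$ has degree at least $d_0$ and points to a prescribed neighbour on this cycle. For a given cycle, a given $w$ and a given position of the chord, this has probability $(1-\rho)^{\ell-1}\prod_i1/d_{v_i}$.

For fixed $w$ and $\ell$, the sum of $\prod_i1/d_{v_i}$ over these cycles is at most $2d\kappa/d_0^2$:

- there are at most $2d$ choices of $v_1$;
- for $i\le\ell-3$, the factor $1/d_{v_i}$ pays for the choice of $v_{i+1}$;
- $v_{\ell-1}$ is one of at most $\kappa$ common neighbours of $w$ and $v_{\ell-2}$;
- the last two factors are each at most $1/d_0$.

The expected number of chords is therefore at most
$$n\,\frac{2d\kappa}{d_0^2}\sum_{\ell\ge3}\ell(1-\rho)^{\ell-1}=O\Big(\frac{n\kappa}{d\rho^2}\Big)=O(n/\sqrt L).$$

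Call $f$ *good* if the numbers of roots, of vertices on cycles and of chords are at most six times these three bounds. By Markov's inequality, $f$ is good with probability at least $1/2$. Each good map has probability at most $d_0^{-N+O(\rho n)}$, and $\rho L\to0$. So there are at least $d_0^{\,N}e^{-o(n)}$ good maps. For each of them, $\mathbf D_f$ has at most $n+o(n)\le2n$ internal edges.

Finally, $f$ is determined by $\mathbf D_f$, the chords, the roots, the vertices on cycles and the values of $f$ at those vertices. Indeed, once the chords are removed, every other vertex points along the unique path to the root or cycle of its component. Given $\mathbf D_f$, the three sets have size $o(n)$ and are chosen from ground sets of size at most $2n$. The values can be chosen in $(2d)^{O(n/(\rho d))}=e^{o(n)}$ ways. Each partition thus comes from $e^{o(n)}$ good maps. ∎

## B Codegrees in the planted bisection

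Each codegree is stochastically dominated by $\mathrm{Bin}(n,4d^2/n^2)$. It is therefore at least $t$ with probability at most $(4ed^2/(nt))^t$.

If $d\le n^{1/4}$, take $t=5$. Otherwise, take $t=\lceil8ed^2/n+5\log n\rceil$. In both cases the probability is $o(n^{-2})$, and $t=O(d/L^3)$ because $d\to\infty$ and $d\le n/\log^3n$. A union bound over pairs shows that whp all codegrees are $O(d/L^3)$.
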